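# Learning Deterministic Auctions from a Nearly Exact Optimizer: A Black-Box Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonczarowski and Nisan learn deterministic truthful auctions for intractable single-parameter environments, given a *monotone* approximation algorithm for virtual welfare. We show that monotonicity cannot be dropped when this algorithm is used as a black box, even if it is within a factor $1+o(1)$ of optimal on every input. We construct environments with $n$ i.i.d. bidders in which the optimal revenue is $\Theta(n^{3/5})$, while the best expected revenue of a deterministic truthful auction that is learned and run with $q$ calls to the algorithm is $\Theta(\sqrt{n\log q})$. This holds for $n\le q\le\exp(o(n^{1/5}))$ and for any number of samples. In the same environments, a randomized auction that is truthful in expectation obtains a constant fraction of the optimal revenue with $n^3$ calls. The environments have fractional outcomes and are not downward closed.

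## 1 Introduction

Consider $n$ bidders with independent values in $[0,1]$, and a set $X\subseteq[0,1]^n$ of possible outcomes, where outcome $x$ is worth $v_ix_i$ to bidder $i$. The optimal auction of Myerson (1981) converts the bids into a vector $w$ of ironed virtual values and chooses $x\in X$ to maximize $w\cdot x$. This auction is deterministic and dominant-strategy truthful, so neither property costs the seller any revenue.

Gonczarowski and Nisan (2017) show that both properties can be kept when the distributions must be learned and the maximization is only approximate. Their most general result (Theorem 6.14) starts from an algorithm $\mathrm{APPROX}$ that maximizes $w\cdot x$ up to a factor $C$. Using it as a black box, they learn a deterministic truthful auction that earns a $1/C$ fraction of the optimal revenue, less $\varepsilon$. They assume that $\mathrm{APPROX}$ is monotone, and that at most exponentially many discretized auctions can be built from it. Subsequent work sharpened and extended the sample bounds (Gonczarowski and Weinberg, 2018; Guo et al., 2019). Our subject is the monotonicity assumption.

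There are reasons to hope that this assumption is unnecessary, at least when $C$ is close to $1$. Exact maximization is monotone. Pseudopolynomial algorithms can often be turned into monotone approximation schemes (Briest et al., 2005), and fully polynomial approximation schemes for packing problems can be made truthful in expectation (Dughmi and Roughgarden, 2010). In downward-closed $0/1$ environments, truthfulness costs at most a logarithmic factor in welfare (Babaioff et al., 2009). If Bayesian incentive compatibility suffices, monotonicity is not needed at all (Hartline and Lucier, 2010; Cai et al., 2013).

The known impossibility results concern welfare. Chawla et al. (2012) show that truthful black-box transformations must lose a polynomial factor on some worst-case profile; see also Pass and Seth (2014) and Suksompong (2017). Gergatsouli et al. (2019) prove a polynomial loss in expectation over a prior, for maximal-in-distributional-range mechanisms, using an oracle that returns the empty outcome on certain hidden inputs. A recent preprint (arXiv:2612.35189) proves query lower bounds for general dominant-strategy reductions with a prior, measured against the oracle's own expected welfare. To our knowledge, no earlier result derives a polynomial loss from an oracle that is almost exact on every input.

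We prove such a loss for deterministic auctions, with revenue as the objective.

**Theorem 1.1** (see also Theorem 5.1). *Let $n$ be large, let $n\le q\le\exp(10^{-6}n^{1/5})$, and let the values be i.i.d. uniform on $\{0,1\}$. There is a distribution over pairs $(X,\mathrm{APPROX})$, with $X\subseteq[0,1]^n$ finite, that has the following properties.*

*a. In every pair, the optimal revenue is $\Theta(n^{3/5})$, and $\mathrm{APPROX}$ maximizes $w\cdot x$ up to a factor $1+7\sqrt{\ln q}/n^{1/10}$ for every $w\in\mathbb R^n$.*

*b. Suppose that an algorithm accesses the pair only by calling $\mathrm{APPROX}$, and outputs a deterministic auction. If learning the auction and running it once take at most $q$ calls in total, then the expected revenue is $O(\sqrt{n\log q})$. An output that is not feasible, dominant-strategy truthful, and individually rational is counted as earning nothing.*

For polynomial $q$, the oracle loses a $\tilde O(n^{-1/10})$ fraction of the optimum, while the auction keeps only a $\tilde O(n^{-1/10})$ fraction. The learner may be randomized, so the theorem also covers universally truthful auctions.

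The proof rests on an inequality that does not mention incentives. For an allocation rule $x$, let $\Delta_i$ be the change in bidder $i$'s allocation when her own bid rises from $0$ to $1$. The expected virtual welfare of $x$ is exactly $\frac12\sum_i\mathbb E\,\Delta_i$.

**Lemma 1.2** (see also Proposition 4.5). *On average over the pairs of Theorem 1.1, every feasible deterministic allocation rule that makes $q$ calls has expected virtual welfare at most $O(\sqrt{n\log q})+\frac14\sum_i\mathbb E|\Delta_i|$.*

A truthful auction has $\Delta_i\ge0$. The last term is then half of the virtual welfare, and Theorem 1.1 follows.

To prove the lemma we take $X$ to be essentially a random set of points, and let the oracle return a random near-optimal one. To find an outcome of high virtual welfare, a rule must make a call that reveals a great deal about the bids. We show that the rule almost never repeats such a call once about $n^{1/5}$ random bids have been flipped. Redrawing the answers to these calls therefore changes the outcome at the original profile, but not at the perturbed one. On the other hand, two of our random outcomes differ in almost every coordinate. If two rules differ on bidder $i$ and both have small $|\Delta_i|$, they still differ after her bid is flipped. So the disagreement does reach the perturbed profile, unless the $|\Delta_i|$ are large.

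The bound is tight for our environments, and determinism is responsible for it.

**Theorem 1.3** (see also Propositions 6.1 and 6.2). *On every pair of Theorem 1.1, one can learn with $q$ calls a deterministic truthful auction of expected revenue $\Omega(\sqrt{n\log q})$. On every such pair, a randomized auction that makes $n^3$ calls and is truthful in expectation has revenue $\Omega(n^{3/5})$.*

Thus lotteries, which never raise the optimal revenue from independent single-parameter bidders, can raise the revenue attainable with polynomially many calls by a polynomial factor.

These are oracle bounds: we do not claim that our $\mathrm{APPROX}$ has an efficient implementation. Our environments use the generality $X\subseteq[0,1]^n$ in which Gonczarowski and Nisan state their theorem. They may be read as a choice among many public projects, each serving different bidders to different degrees. We do not know whether a polynomial loss also occurs for $X\subseteq\{0,1\}^n$, or whether the exponent $1/10$ can be improved.

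### 1.1 Structure

Section 2 sets up the model. Section 3 constructs the environments and the oracle, and proves Theorem 1.1(a). Section 4 proves Lemma 1.2, and Section 5 deduces Theorem 1.1(b). Section 6 proves Theorem 1.3. Two probabilistic estimates used in the construction are proved in Appendix A.

## 2 Model and Background

### 2.1 Auctions

An *environment* is a finite set $X\subseteq[0,1]^n$ containing $0$. A *deterministic auction* maps each bid profile $v\in[0,1]^n$ to an allocation $x(v)$ and payments $p(v)$. For $\gamma\ge0$, the auction is *$\gamma$-valid* if at every profile:

- $x(v)\in X$;
- $p_i(v)\le v_ix_i(v)$ for every $i$; and
- no bidder can gain more than $\gamma$ by misreporting.

It is *valid* if it is $0$-valid. Revenue always means expected total payment for $v$ uniform on $\{0,1\}^n$. We write $\mathrm{OPT}(X)$ for the largest revenue of a valid auction, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm.

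### 2.2 Black-Box Access

A map $\mathrm{APPROX}:\mathbb R^n\to X$ is a *$C$-approximation* if $C\cdot\big(w\cdot\mathrm{APPROX}(w)\big)\ge\max_{x\in X}w\cdot x$ for every $w\in\mathbb R^n$.

**Definition 2.1** ($q$-Call Procedure). A *$q$-call procedure* receives a bid profile and a random seed, which is independent of the bids and of $(X,\mathrm{APPROX})$. It makes at most $q$ adaptive calls to $\mathrm{APPROX}$, whatever the answers, and outputs an allocation and payments. Its other computations are arbitrary measurable operations on exact real numbers.

Fixing the seed and the oracle turns a $q$-call procedure into a deterministic auction. A learning algorithm together with the auction that it outputs is such a procedure: we place the samples in the seed, and repeat the learning before looking at the bids. The algorithm of Gonczarowski and Nisan has this form with polynomial $q$.

### 2.3 Revenue and Virtual Welfare

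Let $\phi_i(v)=1$ if $v_i=1$, and $\phi_i(v)=-1$ otherwise. For an allocation rule $x$, define
$$\Delta_i(v)=x_i(1,v_{-i})-x_i(0,v_{-i}),\qquad \mathrm{VW}(x)=\mathbb E_v[\phi(v)\cdot x(v)],\qquad D(x)=\sum_i\mathbb E_v|\Delta_i(v)|.$$
We need only the following special case of Myerson's theory.

**Lemma 2.2.**

*a. Every allocation rule satisfies $\mathrm{VW}(x)=\frac12\sum_i\mathbb E_v\Delta_i(v)$.*

*b. A $\gamma$-valid auction has $\Delta_i\ge-2\gamma$ everywhere, and has revenue at most $\mathrm{VW}(x)+n\gamma/2$.*

*c. For nonempty $S\subseteq X$, maximizing $\phi(v)\cdot x$ over $S$ gives a valid auction with revenue $\mathbb E_v\max_{x\in S}\phi(v)\cdot x$. For $S=X$ this revenue is $\mathrm{OPT}(X)$.*

*Proof.* For (a), average over $v_i$ with $v_{-i}$ fixed. For (b), the incentive constraints between values $0$ and $1$ give
$$-\gamma\le p_i(1,v_{-i})-p_i(0,v_{-i})\le\Delta_i(v)+\gamma,$$
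and individual rationality gives $p_i(0,v_{-i})\le0$. For (c), break ties in a fixed order. Adding the optimality inequalities at $(0,v_{-i})$ and $(1,v_{-i})$ gives $\Delta_i\ge0$. Charging $\Delta_i(v)$ for a bid of $1$, and nothing for other bids, makes the auction valid. Its revenue is given by (a), and its optimality for $S=X$ by (b). ∎

## 3 A Nearly Exact Oracle with Unstable Answers

In this section we construct the pairs of Theorem 1.1. From now on $n$ is sufficiently large and $n\le q\le\exp(10^{-6}n^{1/5})$. We fix
$$R=n^{1/5},\qquad \rho=\sqrt{\frac{\ln q}{R}},\qquad B=\sqrt{n\ln q},\qquad \ell=\frac R{20},\qquad \tau=\frac1{64\ell}.$$
Thus $R^{-1/2}\le\rho\le10^{-3}$, $\sqrt{Rn}=n^{3/5}$, and $B=\rho\sqrt{Rn}$.

Let $\mu$ be the standard Gaussian distribution conditioned on $[-1,1]^n$. Let $U$ be a set of at most $(3n^2)^n$ unit vectors such that every unit vector is within distance $n^{-2}$ of one of them.

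**Definition 3.1** (Cap). For $u\in U$, the *cap* of $u$ is $H_u=\{y\in[-1,1]^n:u\cdot y\ge\theta_u\}$, where $\theta_u$ is chosen so that $\mu(H_u)=e^{-R}$. Its *center* is $m_u=\mathbb E_\mu[y\mid y\in H_u]$.

**Lemma 3.2.** *For every $u\in U$:*

*a. $\theta_u\ge\frac18\sqrt{R/n}\,\|u\|_1$.*

*b. $\mu\{y:u\cdot y>(1+16\rho^2)\theta_u\}\le q^{-8}e^{-R}$.*

*c. $m_u\in H_u$ and $\|m_u\|\le\sqrt{2R}$.*

*d. For every $\phi\in\{-1,1\}^n$, we have $\mu\{y\in H_u:\phi\cdot(y-m_u)>4B\}\le q^{-8}e^{-R}$.*

The proof is in Appendix A.

**Definition 3.3** (Environment; Oracle). Let $J=\lceil q^4e^R\rceil$, and draw $y_1,\dots,y_J$ independently from $\mu$.

- The *projects* are the outcomes $c_j=\frac12\mathbf 1+\frac18y_j\in[\frac38,\frac58]^n$.
- The *small outcomes* are $0$ and the vectors $\frac\rho2(\mathbf 1+z)\in[0,\rho]^n$, where $z$ is a center $m_u$ or a signed standard basis vector $\pm e_i$.
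- The environment $X$ consists of the projects and the small outcomes.
- Independently for each $u\in U$, order the indices $1,\dots,J$ uniformly at random. Let $\pi(u)$ be the first index $j$ with $y_j\in H_u$, if there is one.
- The *response* to $u$ is the set consisting of $c_{\pi(u)}$, if defined, and of all $c_j$ with $u\cdot y_j>(1+16\rho^2)\theta_u$.
- On input $w$, the oracle $\mathrm{APPROX}$ finds $u\in U$ maximizing $u\cdot w$. It returns the maximizer of $w\cdot x$ among the small outcomes and the response to $u$. Ties are broken lexicographically.

The small outcomes are not random. They are needed because a multiplicative guarantee leaves no room for error when negative weights push the optimum close to $0$. They keep the optimum away from $0$ in the relevant cases, but are of little use to the seller. Indeed, by Lemma 3.2(c), every small outcome $x$ and every $\phi\in\{-1,1\}^n$ satisfy
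$$\phi\cdot x\le\tfrac12|\phi\cdot\mathbf 1|+B.\tag{1}$$

We call the projects *good* if both of the following hold:

- Every cap contains at least $q^4/2$ of the points $y_j$.
- For each $\sigma\in\{\tau,\frac1{64}\}$ and all $j\ne k$, at most $32\sigma n$ coordinates $i$ satisfy $|c_{j,i}-c_{k,i}|\le\sigma$.

**Lemma 3.4.** *The projects are good with probability at least $1-1/n$.*

This proof is also in Appendix A. The distribution in Theorem 1.1 is that of Definition 3.3, conditioned on the projects being good.

**Proposition 3.5.** *Suppose that the projects are good, and let $\beta=\frac1{100}\sqrt{R/n}$. For every choice of the orders:*

*a. $w\cdot\mathrm{APPROX}(w)\ge\frac12w\cdot\mathbf 1+\beta\|w\|_1$ for every $w\in\mathbb R^n$.*

*b. $\mathrm{APPROX}$ is a $(1+7\rho)$-approximation.*

*c. $n^{3/5}/100\le\mathrm{OPT}(X)\le n^{3/5}$.*

*Proof.* In (a) and (b) we may assume that $\|w\|=1$. Let $u$ be the vector found by the oracle, so that $\|w-u\|\le n^{-2}$. Write $\theta=\theta_u$, $\alpha=\frac12w\cdot\mathbf 1$, and $V=w\cdot\mathrm{APPROX}(w)\ge0$. By Lemma 3.2(a), every $y\in[-1,1]^n$ satisfies
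$$|w\cdot y-u\cdot y|\le n^{-3/2}\le\rho^2\theta.$$
In particular,
$$V\ge w\cdot c_{\pi(u)}\ge\alpha+\tfrac18(1-\rho^2)\theta.\tag{2}$$
Part (a) follows from (2), Lemma 3.2(a), and $\|u\|_1\ge(1-n^{-3/2})\|w\|_1$.

For (b), an outcome with value above $V$ must be a project $c_j$ outside the response to $u$. For such a project,
$$0<w\cdot c_j\le\alpha+\tfrac18(1+17\rho^2)\theta.\tag{3}$$
Hence $\alpha\ge-\theta/7$. The small outcome $\frac\rho2(\mathbf 1+m_u)$ then gives
$$V\ge\rho\alpha+\tfrac\rho2(1-\rho^2)\theta\ge\rho\theta/3.$$
Subtracting (2) from (3) yields $w\cdot c_j-V\le\frac94\rho^2\theta\le7\rho V$.

The lower bound in (c) follows from (a) with $w=\phi(v)$, and Lemma 2.2(c). For the upper bound, (1) and the usual bound on the maximum of sub-Gaussian variables give
$$\mathrm{OPT}(X)\le\tfrac12\sqrt n+B+\tfrac18\mathbb E_v\max_j|\phi(v)\cdot y_j|\le\tfrac12\sqrt n+B+\tfrac18\sqrt{2n\ln(2J)}\le\sqrt{Rn}.\qquad∎$$

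**Remark 3.6.** The counting assumption of Gonczarowski and Nisan holds for this oracle. Virtual valuations that are constant on the cells of an $\varepsilon$-grid form a point of $\mathbb R^d$, where $d=n(\lfloor1/\varepsilon\rfloor+1)$. The allocation rule obtained by feeding them to $\mathrm{APPROX}$ is determined by the signs of $h\le d^n(|X|^2+|U|^2)$ linear forms in this point. There are therefore at most $(2h+1)^d\le\exp(\mathrm{poly}(n,1/\varepsilon))$ such rules.

## 4 Bounding the Virtual Welfare of Arbitrary Allocation Rules

We now prove Lemma 1.2. It is convenient to give the allocation rule more information than the oracle provides. A *probe* names some $u\in U$ and receives the whole response to $u$. One probe suffices to simulate one call.

**Definition 4.1** (Probing Rule; Cautious Rule). A *probing rule* is a deterministic procedure that receives $v\in\{0,1\}^n$, makes at most $q^3$ adaptive probes, and outputs a vector $x(v)$. A run *sees* the projects in the responses that it receives. The rule is *cautious* if each run outputs a small outcome or a project that it has seen.

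We first show that the value of a project to a run is explained by the probe that found it. Call the run on $v$ *ordinary* if every project that it sees equals $c_{\pi(u)}$ for one of its probes $u$ such that
$$\phi(v)\cdot(y_{\pi(u)}-m_u)\le4B.$$

**Lemma 4.2.** *Fix a probing rule and a profile $v$. Under the distribution of Definition 3.3:*

*a. Almost surely, the output is not a project that the run has not seen.*

*b. The run is ordinary with probability at least $1-4/q$.*

*Proof.* Fix $j$, and consider a second run in which the responses are computed with index $j$ deleted. Its probes and its output are independent of $y_j$. Deleting $j$ changes a response only if that response contains $c_j$. The two runs therefore make the same probes, up to and including the first one whose true response contains $c_j$.

If there is no such probe, the two outputs coincide. The second output equals $c_j$ with probability $0$, which proves (a).

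If $c_j$ prevents the run from being ordinary, consider the probe $u$ at which it is first seen. Then $y_j$ lies in one of the two sets of Lemma 3.2(b) and (d) for this $u$, which is one of the at most $q^3$ probes of the second run. A union bound over $j$ gives probability at most $J\cdot q^3\cdot2q^{-8}e^{-R}\le4/q$. ∎

A valuable project must thus come from a probe whose center is correlated with the bids. Let $a_u$ be obtained from $m_u$ by zeroing the coordinates of absolute value greater than $R/B$. By Lemma 3.2(c),
$$\|a_u\|^2\le2R,\qquad\|a_u\|_\infty\le R/B,\qquad\|m_u-a_u\|_1\le\frac{2R}{R/B}=2B.\tag{4}$$
We say that $u$ is *revealing* for $v$ if $\phi(v)\cdot a_u\ge120B$.

The next two lemmas use the following *random walk*. Let $v^0$ be uniform on $\{0,1\}^n$, let $i_1,i_2,\dots$ be uniformly random bidders, and let $L$ be Poisson with mean $\ell$, all independently. Obtain $v^t$ from $v^{t-1}$ by flipping the bid of $i_t$.

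**Lemma 4.3.** *For each $v\in\{0,1\}^n$, fix a set $Q(v)\subseteq U$ of size at most $q^3$. The probability that some $u\in Q(v^0)\cap Q(v^L)$ is revealing for $v^0$ is at most $2/q$.*

This is a form of small-set expansion (see Ahlswede and Gács, 1976), for which we give a direct proof.

*Proof.* The profile $v^L$ is obtained from $v^0$ by flipping each bid independently with probability
$$\eta=\tfrac12(1-e^{-2\ell/n})\ge\frac R{40n}.$$
In particular, $(v^0,v^L)$ and $(v^L,v^0)$ have the same distribution.

Fix $u$, and write $f(v)=\phi(v)\cdot a_u$ and $T=120B$. Conditioned on $v^0$, the mean of $f(v^L)$ is $(1-2\eta)f(v^0)$, which is at most $\max\{f(v^0),T\}-2\eta T$. By (4), the deviation from this mean is a sum of independent centered terms, each bounded by $2R/B$, with total variance at most $8\eta R$. Bernstein's inequality gives
$$\Pr\big[f(v^L)\ge\max\{f(v^0),T\}\ \big|\ v^0\big]\le\exp\Big(-\frac{\eta T^2}{4R+\frac23(R/B)T}\Big)\le\exp\Big(-\frac{360}{84}\ln q\Big)\le q^{-4}.$$

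Hence, except with probability $1/q$, no $u\in Q(v^0)$ has $f(v^L)\ge\max\{f(v^0),T\}$. Symmetrically, except with probability $1/q$, no $u\in Q(v^L)$ has $f(v^0)\ge\max\{f(v^L),T\}$. Any $u$ with $f(v^0)\ge T$ satisfies one of these two inequalities, so it cannot then belong to both sets. ∎

We turn to the main step. It follows the disagreement between two coupled copies of a rule, in the spirit of disagreement percolation (van den Berg and Maes, 1994). Once good projects are fixed, the responses depend only on the *table* $\pi=(\pi(u))_{u\in U}$. Its entries are independent, and each is uniform over at least $q^4/2$ indices of distinct projects.

**Lemma 4.4.** *Fix good projects and a cautious rule. Let $\mathcal E$ be the event that the run on $v$ outputs $c_{\pi(u)}$ for one of its probes $u$ that is revealing for $v$. Then*
$$\Pr_{v,\pi}[\mathcal E]\le\frac{512\,\ell^2}n\,\mathbb E_\pi D(x)+\frac6q.$$

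*Proof.* Draw the random walk and two tables $\pi',\pi''$, all independently. Run the rule on $v^0$, answering the probes that are revealing for $v^0$ from $\pi''$, and the others from $\pi'$. Let $I$ be the set of revealing probes made. Let $\pi$ agree with $\pi''$ on $I$ and with $\pi'$ elsewhere.

We claim that, conditioned on the walk, $\pi$ has the usual distribution of a table. For a fixed table $\bar\pi$, let $I(\bar\pi)$ be the set of revealing probes of the run on $v^0$ under $\bar\pi$. Then $\pi=\bar\pi$ exactly when $\pi''$ agrees with $\bar\pi$ on $I(\bar\pi)$ and $\pi'$ agrees with $\bar\pi$ elsewhere. This has probability $\Pr[\pi'=\bar\pi]$, as claimed. So each of $\pi$ and $\pi'$, taken alone, is independent of the walk.

Let $x$ and $x'$ be the allocation rules under $\pi$ and $\pi'$. Call a profile $v$ *split* if $x(v)$ is a project and $x'(v)\ne x(v)$. Let $s$ be the probability that $v^0$ is split.

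Conditioned on $v^0$ and $\pi'$, the outcome $x'(v^0)$ is fixed. Each entry of $\pi''$, when first read, names this outcome with probability at most $2/q^4$. At most $q^3$ entries are read, so
$$s\ge\Pr[\mathcal E]-2/q.\tag{5}$$

If $v^0$ is split, then at least one of the following occurs:

1. $v^L$ is split.
2. For some $t\le L$, the profile $v^{t-1}$ is split and $|x_{i_t}(v^{t-1})-x'_{i_t}(v^{t-1})|\le\tau$.
3. For some $t\le L$, the allocation of bidder $i_t$ changes by more than $\tau/2$ between $v^{t-1}$ and $v^t$, under $x$ or under $x'$.

Indeed, suppose that neither 2 nor 3 occurs, and that $v^{t-1}$ is split for some $t\le L$. Then $x_{i_t}(v^t)\ne x'_{i_t}(v^t)$ by the triangle inequality. Moreover, $x_{i_t}(v^t)\ge\frac38-\frac\tau2>\rho$, so $x(v^t)$ is a project. Thus $v^t$ is split, and 1 follows by induction.

*Event 1.* If the run on $v^L$ under $\pi$ makes no probe in $I$, it is identical to the run under $\pi'$. So event 1 requires the runs on $v^0$ and $v^L$ under $\pi$ to share a probe that is revealing for $v^0$. Since $\pi$ is independent of the walk, Lemma 4.3 bounds the probability of this by $2/q$.

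*Event 2.* At a split profile, the two outcomes are within $\tau$ of each other in at most a $32\tau=1/(2\ell)$ fraction of the coordinates. For two projects this holds by goodness, and for a project and a small outcome there is no such coordinate. The bidder $i_t$ is independent of $x$, $x'$, $L$, and the earlier part of the walk. Also, $L$ is independent of whether $v^0$ is split. Hence the probability that $v^0$ is split and event 2 occurs is at most $s\cdot\mathbb E[L]/(2\ell)=s/2$.

*Event 3.* The pair $(v^{t-1},i_t)$ is uniform, even when conditioned on $L$ and on either one of $\pi,\pi'$. For either rule, the expected absolute change at step $t$ is therefore $\mathbb E_\pi D(x)/n$. By Markov's inequality and a union bound, event 3 has probability at most
$$2\ell\cdot\frac2\tau\cdot\frac{\mathbb E_\pi D(x)}n=\frac{256\,\ell^2}n\,\mathbb E_\pi D(x).$$

Adding the three bounds gives $s\le2/q+s/2+256\,\ell^2\,\mathbb E_\pi D(x)/n$. Together with (5), this proves the lemma. ∎

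**Proposition 4.5** (Detailed version of Lemma 1.2). *Under the distribution of Definition 3.3, every cautious rule satisfies*
$$\mathbb E\,\mathrm{VW}(x)\le17B+\tfrac14\,\mathbb E\,D(x).$$

*Proof.* Consider an ordinary run on $v$, and write $\phi=\phi(v)$. If its output is small, then (1) applies. Otherwise the output is $c_{\pi(u)}$ for one of its probes $u$, and
$$\phi\cdot x(v)\le\tfrac12|\phi\cdot\mathbf 1|+\tfrac18(\phi\cdot m_u+4B).$$
If $u$ is not revealing for $v$, then $\phi\cdot m_u\le122B$ by (4). If it is revealing, then $\mathcal E$ occurs, and $\phi\cdot m_u\le\sqrt{2Rn}$. In all cases,
$$\phi\cdot x(v)\le\tfrac12|\phi\cdot\mathbf 1|+16B+\tfrac18\sqrt{2Rn}\cdot1_{\mathcal E}.$$
When the run is not ordinary or the projects are not good, we use $\phi\cdot x(v)\le n$ instead. By Lemmas 3.4, 4.2 and 4.4,
$$\mathbb E\,\mathrm{VW}(x)\le\frac{\sqrt n}2+16B+\frac{\sqrt{2Rn}}8\Big(\frac{512\,\ell^2}n\,\mathbb E\,D(x)+\frac6q\Big)+n\Big(\frac4q+\frac1n\Big).$$
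The coefficient of $\mathbb E\,D(x)$ is $\frac{64\sqrt2}{400}\cdot R^{5/2}/\sqrt n<\frac14$. The remaining terms sum to at most $17B$. ∎

## 5 From Allocation Rules to Learned Auctions

We complete the proof of Theorem 1.1. A learner might output an untruthful auction on most seeds, and these seeds could dominate $\mathbb E\,D(x)$. We remove them with the edge test for monotonicity (Goldreich et al., 2000). The argument also tolerates small violations of truthfulness.

**Theorem 5.1** (Detailed version of Theorem 1.1). *Let $n$ be sufficiently large and let $n\le q\le\exp(10^{-6}n^{1/5})$. Draw $(X,\mathrm{APPROX})$ as in Definition 3.3, conditioned on good projects. Then $\mathrm{APPROX}$ is a $(1+7\rho)$-approximation, and $n^{3/5}/100\le\mathrm{OPT}(X)\le n^{3/5}$.*

*Fix $\gamma\ge0$ and a $q$-call procedure. Let $r$ be the positive part of the revenue of the resulting deterministic auction if that auction is $\gamma$-valid, and let $r=0$ otherwise. Over the pair and the seed,*
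$$\mathbb E\,r\le35\sqrt{n\ln q}+5n\gamma.$$

*Proof.* The first claim is Proposition 3.5. For the second, we work without conditioning until the last line.

Simulate the procedure by probes. Let $\tilde x(v)$ be its allocation if that allocation is a small outcome or a project seen in the simulation, and let $\tilde x(v)=0$ otherwise. Call a pair $(v,i)$ *violating* if $\Delta_i(v)<-2\gamma$ under $\tilde x$.

Add $n$ independent uniform pairs $(v,i)$ to the seed. Define a rule $x$ that first checks these pairs. If one of them is violating, $x$ outputs $0$ on every input. Otherwise it outputs $\tilde x(v)$ on input $v$. For each seed, this is a cautious rule with at most $(2n+1)q\le q^3$ probes.

If a fraction $f$ of all pairs is violating, the check passes with probability $(1-f)^n$, and $f(1-f)^n\le1/n$. So under $x$, the expected negative part of $\Delta_i(v)$ at a uniform pair is at most $2\gamma+1/n$. Lemma 2.2(a) and Proposition 4.5, averaged over the seed, now give
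$$\mathbb E\,D(x)\le2\,\mathbb E\,\mathrm{VW}(x)+4n\gamma+2\le34B+\tfrac12\mathbb E\,D(x)+4n\gamma+2.$$
Hence $\mathbb E\,D(x)\le68B+8n\gamma+4$.

Suppose that the original auction is $\gamma$-valid. By Lemma 4.2(a), its allocation rule almost surely equals $\tilde x$ on all of $\{0,1\}^n$. By Lemma 2.2(b), no pair is then violating, so it also equals $x$. Lemma 2.2 therefore gives $r\le\frac12D(x)+n\gamma/2$ almost surely, and
$$\mathbb E\,r\le34B+4.5\,n\gamma+2.$$
Since $r\ge0$, conditioning on good projects multiplies this bound by at most $(1-1/n)^{-1}$. ∎

Averaging and Markov's inequality turn this into a statement about success probability.

**Corollary 5.2.** *For every $q$-call procedure there are an environment $X$ and a $(1+7\rho)$-approximation for it, on which the procedure yields a valid auction of revenue at least $\sqrt\rho\cdot\mathrm{OPT}(X)$ with probability at most $3500\sqrt\rho$.*

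For polynomial $q$ we have $\rho\to0$. So for no constant $C>1$ can a black-box learner with polynomially many calls guarantee a constant fraction of the optimal revenue, by a valid deterministic auction, from every $C$-approximation.

**Remark 5.3.** Allowing the procedure to also test $q$ vectors for membership in $X$ does not help it. Apply Lemma 4.2(a) to each test in turn: almost surely, the answer is positive only for a small outcome or a project already seen. The simulation can therefore answer the tests itself.

## 6 Tightness, and Auctions with Lotteries

We finish by proving Theorem 1.3. Throughout this section the projects are good and the table is arbitrary.

### 6.1 Deterministic Auctions

The bound of Theorem 5.1 is attained by spending all of the calls before seeing the bids. We use Sudakov minoration for Bernoulli processes (see Talagrand, 2014). It states that, for an absolute constant $c_0>0$, if $S\subseteq[-1,1]^n$ has pairwise Euclidean distances at least $a$, then
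$$\mathbb E_v\max_{x\in S}\phi(v)\cdot x\ge c_0\min\{a\sqrt{\ln|S|},\,a^2\}.$$

**Proposition 6.1.** *There is a $q$-call procedure that, on every pair with good projects, is valid for every seed and has expected revenue $\Omega(\sqrt{n\log q})$.*

*Proof.* Sample $q$ profiles $z$, and let $S$ consist of $0$ and the outcomes $\mathrm{APPROX}(\phi(z))$. Run the auction of Lemma 2.2(c) on $S$. It needs no further calls, and its revenue is nonnegative.

A sample has $\phi(z)\cdot\mathbf 1\ge0$ with probability at least $1/2$. In that case, by Proposition 3.5(a) and (1), the oracle returns a project $c_j$ with $\phi(z)\cdot y_j\ge0.08\sqrt{Rn}$. By Hoeffding's inequality, some previously returned project satisfies this inequality with probability at most $qe^{-0.0032R}\le1/4$. So each sample adds a new project with probability at least $1/4$, and $S$ contains at least $q/8$ projects with probability at least $1/8$.

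By goodness with $\sigma=1/64$, the projects are at pairwise distance at least $\frac1{64}\sqrt{n/2}$. Sudakov minoration completes the proof. ∎

### 6.2 Randomized Auctions

A randomized auction is *truthful in expectation* if, whatever the others bid, each bidder maximizes her expected utility by bidding her value. Following Lavi and Swamy (2005), we choose a monotone fractional target and write it as a lottery over feasible outcomes. As in Kraft et al. (2014), we first approximate the target and then cancel the error exactly.

**Proposition 6.2.** *There is a randomized auction that makes $n^3$ calls and, on every pair with good projects, is truthful in expectation and has revenue $n^{3/5}/200$. It is feasible and individually rational for every realization of its coins.*

*Proof.* Given bids $v$, let $g=\frac12\mathbf 1+\beta\phi(v)$ and $K=n^3$. Starting from $d_0=0$, compute for $k=1,\dots,K$
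$$x^k=\mathrm{APPROX}(d_{k-1}),\qquad d_k=d_{k-1}+g-x^k.$$
Proposition 3.5(a) gives $d_{k-1}\cdot(g-x^k)\le0$, so $\|d_k\|^2\le\|d_{k-1}\|^2+n$. The average of the $x^k$ is $g-d_K/K$, and
$$\|d_K/K\|_1\le n/\sqrt K\le\rho/2.$$
Therefore $\frac\rho2\mathbf 1+d_K/K$ is the mean of an explicit lottery over the small outcomes $\frac\rho2(\mathbf 1\pm e_i)$.

With probability $1/2$ use this lottery, and otherwise choose a uniformly random $x^k$. The errors cancel, and bidder $i$'s expected allocation is exactly
$$\frac{1+\rho}4+\frac\beta2\,\phi_i(v).$$
Bidding $1$ thus increases it by $\beta$, regardless of the other bids.

Charge nothing for a bid below $1$. For a bid of $1$, charge $\beta/(\frac{1+\rho}4+\frac\beta2)\le1$ per unit of realized allocation, which is $\beta$ in expectation. This is truthful in expectation and always individually rational. The revenue is $n\beta/2=n^{3/5}/200$. ∎

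## A Proofs Omitted from Section 3

We use two standard facts.

- For every unit vector $u$, the function $G(t)=\ln\mu\{y:u\cdot y\ge t\}$ is concave (Prékopa, 1973).
- If $Y$ is a standard Gaussian vector conditioned on a convex set of positive volume, then for every $a\in\mathbb R^n$,
$$\mathbb E\,e^{a\cdot(Y-\mathbb EY)}\le e^{\|a\|^2/2}.\tag{6}$$

To see (6), note that the second derivative of $t\mapsto\ln\mathbb E\,e^{t\,a\cdot Y}$ is the variance of $a\cdot Y$ under a translated Gaussian conditioned on the same set. By Brascamp and Lieb (1976), this variance is at most $\|a\|^2$.

Under $\mu$ the coordinates are independent and symmetric. Each has density at most $1$ and variance $0.291\ldots\in[\frac14,\frac13]$.

*Proof of Lemma 3.2.* For (a), let $\lambda=\sqrt{R/n}$, and let $\nu$ be the probability measure with density $\prod_i(1+\lambda\,\mathrm{sign}(u_i)\,y_i)$ relative to $\mu$. The second moment of this density under $\mu$ is at most $(1+\lambda^2/3)^n\le e^{R/3}$.

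Under $\nu$, the variable $u\cdot y$ has mean at least $\lambda\|u\|_1/4$ and never exceeds $\|u\|_1$. Hence $S=\{y:u\cdot y\ge\lambda\|u\|_1/8\}$ has $\nu(S)\ge\lambda/8$. By the Cauchy–Schwarz inequality,
$$\mu(S)\ge\frac R{64n}\,e^{-R/3}>e^{-R}.$$
Thus $\theta_u\ge\lambda\|u\|_1/8$.

For (b), we have $G(0)=-\ln2$ and $G(\theta_u)=-R$. By concavity,
$$G\big((1+16\rho^2)\theta_u\big)\le-R-16\rho^2(R-\ln2)\le-R-8\ln q.$$

For (c), the cap is closed and convex, so it contains $m_u$. Jensen's inequality and (6), applied to the cube, give
$$e^{\|m_u\|^2}\le\mathbb E_\mu[e^{m_u\cdot y}\mid H_u]\le e^R\,\mathbb E_\mu e^{m_u\cdot y}\le e^{R+\|m_u\|^2/2}.$$

For (d), apply (6) to the cap. Conditioned on $H_u$, the event $\phi\cdot(y-m_u)>4B$ has probability at most $\exp(-16B^2/(2n))=q^{-8}$. ∎

*Proof of Lemma 3.4.* The number of points in a given cap is binomial with mean at least $q^4$. By the Chernoff bound, some cap has fewer than $q^4/2$ points with probability at most $(3n^2)^ne^{-q^4/8}$.

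Fix $j\ne k$ and $\sigma\in\{\tau,\frac1{64}\}$. The events $|c_{j,i}-c_{k,i}|\le\sigma$ are independent across $i$, and each has probability at most $16\sigma$. More than $32\sigma n$ of them occur with probability at most $e^{-16\sigma n/3}\le e^{-n/R}$. There are at most $2J^2\le e^{3R}$ choices of $j$, $k$ and $\sigma$.

Since $q\ge n$ and $R=n^{1/5}$, the total failure probability is at most $1/n$ for large $n$. ∎
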